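# Generalization Error Analysis for Deep Sparse Mixture-of-Experts: Each Sparse Layer Halves the Cost of Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Experts (MoE) layer combines $T$ experts with input-dependent weights. A dense layer uses all of them, while a sparse layer keeps the $k$ with the highest scores. Sparsity saves computation, and it is known not to improve worst-case sample complexity. We prove that it can nevertheless be the reason a model generalizes. We study a wide, randomly initialized network of $L$ top-$k$ layers with many experts, whose last experts are trained without regularization until they fit $m$ noisy labels exactly. For any fixed fraction $k/T<1$ and data of any intrinsic dimension $s$, the test error caused by the noise is exponentially small in $L$, up to an $O(1/m)$ term. This holds uniformly in the sample size and the ambient dimension. Averaged over sample sizes on a logarithmic scale, the excess risk is asymptotic to $2^{1-L}\sigma^2/s$, where $\sigma^2$ is the noise variance. Depth of order $\log\log m$ makes the network consistent, and depth of order $\log m$ gives the rate $m^{-1/2}$ up to logarithms. The same network with $k=T$ has infinite expected risk at every depth, already for data on a circle.

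## 1 Introduction

A Sparse Mixture-of-Experts (SMoE) layer (Shazeer et al., 2017) holds $T$ experts, and a router sends each input to $k$ of them. Zhao et al. (2024) asked whether this sparsity explains why very large mixtures generalize, in comparison with dense mixtures that use every expert. They approached the question through uniform convergence. In the worst case the answer has turned out to be negative: estimation error grows with the total number of expert parameters, whatever $k$ is (Ghosh et al., 2026). This leaves open the regime where the question matters most. A large enough model fits every noisy training label, and counting parameters then says nothing about its test error.

We show that in this regime the top-$k$ selection alone can decide whether a model generalizes. Informally:

- We prove a **model-agnostic risk bound** for interpolation on top of a sparse layer. It uses one complexity measure of the later layers, their elasticity, and it does not depend on the ambient dimension.
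- The bound is **sparsity-aware** and asymptotically exact. Each sparse layer halves the cost of fitting the noise, and adding a dense layer leaves it unchanged. A slowly growing depth gives a consistent interpolator in fixed dimension.
- **Dense routing has no such guarantee.** With everything else unchanged, setting $k=T$ makes the risk diverge on a distribution covered by the sparse bound.

The mechanism is as follows. Two inputs at distance $r$ disagree on a fraction of order $r$ of their active experts, so a sparse layer moves them to distance of order $\sqrt r$. Repeating this gives each training point a nearly private direction, in which its label noise is stored. The coarse geometry survives and carries the signal. A dense layer multiplies small distances only by a constant.

### 1.1 Related Work

**Generalization of MoEs:** Mixtures of experts go back to Jacobs et al. (1991). Besides the works above, Akretche et al. (2024) give PAC-Bayes bounds for routers that depend weakly on the input, and Nguyen et al. (2026) study when sparse routing helps to recover expert parameters. These analyses do not treat models that fit noise exactly. Frozen random routers were used in practice by Chen et al. (2023). Letting $T$ grow at fixed $k/T$ is the scaling of Jiang et al. (2026).

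**Interpolation of Noisy Data:** In high dimension, a nearly diagonal part of the Gram matrix can act as a ridge penalty (Bartlett et al., 2020; Liang and Rakhlin, 2020). We use the same idea. In fixed dimension, Laplace and Sobolev kernel interpolation is inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022). Consistency has been obtained from singular smoothers (Belkin et al., 2019), from kernels or activations with an added spike that depends on $m$ (Haas et al., 2023), and, for classification, from infinitely deep networks with specially chosen activations (Radhakrishnan et al., 2023). Here the ordinary top-$k$ router supplies the effect.

For kernels with power-law spectra, Barzilai and Shamir (2024) prove variance bounds that may grow with $m$. Mallinar et al. (2022) predict the limiting variance under a Gaussian universality ansatz. Our constant agrees with their prediction, and the proof does not use the ansatz.

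**Kernels of Deep Random Networks:** Describing a wide random network by composed correlation maps is standard (Cho and Saul, 2009; Daniely et al., 2016). Bietti and Bach (2021) observed that a step activation halves the smoothness exponent of the kernel at each layer, while ReLU layers leave it unchanged. We find the same halving in top-$k$ routing, for any of the usual experts, and determine its effect on test error.

## 2 Preliminaries

**Setup:** Inputs lie in a compact set $\mathcal X$ of unit vectors in $\mathbb R^d$ with nonnegative inner products. Bounded data can be put in this form by rescaling, appending a constant coordinate and normalizing. The sample consists of $m\ge2$ i.i.d. pairs $(x_i,y_i)$ with
$$f^*(x)=\mathbb E[y\mid x],\qquad \operatorname{Var}(y\mid x)\le\sigma^2 .$$
For functions, $\|\cdot\|$ is the $L^2$ norm under the input distribution, and we assume $\|f^*\|<\infty$. The excess risk of $f$ is $\|f-f^*\|^2$. For labels in $\{+1,-1\}$, the error of $\operatorname{sign}f$ exceeds the Bayes error by at most $\|f-f^*\|$.

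For a kernel $G(\langle x,x'\rangle)$, let $\|\cdot\|_G$ be its reproducing kernel Hilbert space norm, and let $\hat f$ be the interpolant of the sample with least such norm. It has the form $\hat f=\sum_i y_i\lambda_i$, where the functions $\lambda_i$ depend only on the inputs. Hence
$$\mathcal E_m:=\mathbb E\|\hat f-f^*\|^2\le\mathcal B_m+\sigma^2\mathcal V_m,$$
where
$$\mathcal B_m=\mathbb E\Big\|\sum_i f^*(x_i)\lambda_i-f^*\Big\|^2,\qquad \mathcal V_m=\mathbb E\sum_i\|\lambda_i\|^2 .$$
Equality holds when the noise variance is exactly $\sigma^2$. We call $\mathcal V_m$ the *cost of overfitting*.

### 2.1 Notations for Sparse Mixture-of-Experts

Fix $\rho\in(0,1]$ and $\tau>0$, and let $k=\lceil\rho T\rceil$. The layer is *sparse* if $\rho<1$ and *dense* if $\rho=1$. The router gives a unit vector $z\in\mathbb R^W$ the scores $g(z)_j=\tau\langle w_j,z\rangle$, where the $w_j$ are independent standard Gaussian vectors. With $\mathcal J(z)$ the set of the $k$ largest scores, the routing weights are
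$$a(z)_j=\frac{e^{g(z)_j}\,\mathbf 1\{j\in\mathcal J(z)\}}{\sum_{l\in\mathcal J(z)}e^{g(z)_l}} .$$

Expert $j$ has a hidden feature map $\varphi_j$. These maps are i.i.d. and independent of the router. Each moment of $\|\varphi_j(z)\|$ is bounded uniformly in $z$ and $W$, and
$$\mathbb E\langle\varphi_j(z),\varphi_j(z')\rangle=\kappa(\langle z,z'\rangle),\qquad \kappa(t)=\sum_{n\ge0}\kappa_nt^n .$$
We assume $\kappa_n\ge0$, $\kappa(1)=1$, $\kappa'(1)<\infty$ and $\kappa_0+\kappa_1>0$. After scaling, this covers constant and affine experts. It also covers ReLU, GELU and SwiGLU experts of any hidden width with standard Gaussian hidden weights.

**Definition 1 (Deep SMoE).** Fix a residual weight $\gamma\in(0,1]$. Let $\mathrm N(v)=v/\|v\|$, with $\mathrm N(0)$ an arbitrary unit vector. Pad $x$ with zeros to obtain $z_0\in\mathbb R^W$. For $1\le\ell<L$ put
$$z_\ell=\mathrm N\Big(\sqrt{1-\gamma}\;z_{\ell-1}+\sqrt\gamma\;\mathrm N\Big(\sum_{j=1}^Ta(z_{\ell-1})_j\,B_j\varphi_j(z_{\ell-1})\Big)\Big),$$
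where the $B_j$ are standard Gaussian matrices with $W$ rows. The last layer outputs
$$f(x)=\sum_{j=1}^Ta(z_{L-1})_j\,\langle\vartheta_j,\varphi_j(z_{L-1})\rangle .$$
Each layer has its own independent router and experts. The vectors $\vartheta_j$ are trained to convergence by gradient descent on the squared loss, starting from zero. All other weights stay at their initial values. The trained network is denoted by $f_{T,W}$.

Define $\zeta$ by $\mathbb P(Z>\zeta)=\rho$ for a standard Gaussian $Z$, and let $\psi(z)$ be the multiple of $e^{\tau z}\mathbf 1\{z>\zeta\}$ with $\psi\ge0$ and $\mathbb E\psi(Z)^2=1$. For standard Gaussians $Z,Z'$ with correlation $t$, put
$$F(t)=\mathbb E\,\psi(Z)\psi(Z'),\qquad K=F\kappa,\qquad \Phi(t)=(1-\gamma)t+\gamma K(t).$$
As Lemma 2 will show, the kernel of the network is
$$G_L=K\circ\underbrace{\Phi\circ\cdots\circ\Phi}_{L-1}.$$

### 2.2 Complexity Metrics and Main Proof Tools

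**Definition 2 (Intrinsic dimension).** Let $s>0$ and $A\ge1$. The inputs have *dimension at least $s$* if every ball of radius $r$ has probability at most $Ar^s$. They have *dimension $s$* if, in addition, for each $r\le2$ the set $\mathcal X$ can be partitioned into at most $Ar^{-s}$ Borel sets of diameter at most $r$.

For example, a bounded density on a compact $s$-dimensional manifold has dimension $s$. The number $s$ need not be an integer.

**Definition 3 (Elasticity).** A *correlation map* is a nonconstant power series $\Psi$ whose coefficients are nonnegative and sum to one. For $0<u\le1$ put
$$\Delta_\Psi(u)=1-\Psi(1-u),\qquad \theta_\Psi(u)=\frac{u\,\Delta_\Psi'(u)}{\Delta_\Psi(u)} .$$
We call $\theta_\Psi$ the *elasticity* of $\Psi$.

The Hermite expansion of $\psi$ shows that $F$, $K$ and $\Phi$ are correlation maps. Each $\Delta_\Psi$ is increasing and concave, so $0\le\theta_\Psi\le1$. Elasticities multiply under composition:
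$$\theta_{\Psi_1\circ\Psi_2}(u)=\theta_{\Psi_1}(\Delta_{\Psi_2}(u))\,\theta_{\Psi_2}(u).\tag{1}$$

Unless stated otherwise, constants depend only on $A,s,\rho,\tau,\gamma,\kappa$ and the moment bounds of the experts. They do not depend on $m$, $L$ or $d$. The values of $c$ and $C$ may change from line to line.

## 3 Main Results

The general bound concerns one sparse layer followed by an arbitrary correlation map $\Psi$.

**Theorem 1.** *Let $\rho<1$, and let the inputs have dimension at least $s$. There are constants $\alpha_0,C>0$ such that the following holds for the kernel $G=\Psi\circ\Phi$ whenever $\sup\theta_\Psi\le\alpha\le\alpha_0$.*

*(i) For every $m$,*
$$\mathcal B_m\le C(\log em)^\alpha\inf_f\Big\{\frac{\|f\|_G^2}{m}+m^{\alpha/s}\|f-f^*\|^2\Big\}.$$

*(ii) Let $\bar\alpha\le\alpha$ be the supremum of $\theta_\Psi$ on $[m^{-C},1]$. If $\bar\alpha\log m\le1$, then*
$$\mathcal V_m\le C(\bar\alpha\log m+1/m).$$

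*(iii) If the inputs have dimension $s$, then for every $m$,*
$$\mathcal V_m\le C\big(\alpha\log(1/\alpha)+1/m\big).$$

*(iv) If the inputs have dimension $s$ and $\theta_\Psi(u)\to\beta>0$ as $u\to0$, then*
$$\limsup_{M\to\infty}\Big|\frac1{\log M}\sum_{m=2}^M\frac{\mathcal V_m}{m}-\frac\beta s\Big|\le C\beta^2\log^2(1/\beta).$$

All proofs are in the Appendix.

### 3.1 Application to Deep Networks

Two facts connect Theorem 1 to Definition 1. The first is that a network of polynomial size behaves like its kernel.

**Lemma 2 (Finite networks).** *Let $\hat f$ be the interpolant for $G_L$. For any $\rho\in(0,1]$ and any fixed sample with distinct inputs, $\|f_{T,W}-\hat f\|\to0$ in probability as $T,W\to\infty$.*

*Suppose that $\rho<1$, the inputs have dimension at least $s$, $L\ge C$ and $0<\epsilon<1$. If $\min(T,W)\ge(Lm/\epsilon)^C$, then $\|f_{T,W}-\hat f\|\le\epsilon\max_i|y_i|$ with probability at least $1-\epsilon$ over the sample and the network.*

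The second is that a sparse layer has elasticity bounded away from one. For a dense layer $\Phi'(1)$ is finite, so its elasticity tends to one as $u\to0$.

**Lemma 3 (Elasticity of a sparse layer).** *Let $\rho<1$ and $\Psi\in\{K,\Phi\}$. Then $c\sqrt u\le\Delta_\Psi(u)\le C\sqrt u$, and $\theta_\Psi(u)\to1/2$ as $u\to0$. There is a constant $\chi<1$ such that $c\le\theta_\Psi\le\chi$ on $(0,1]$.*

Let $\mathcal H$ be the Hilbert space of the one-layer kernel $\Phi$. It does not depend on $L$, it contains the linear functions, and it is dense in $L^2$.

**Corollary 4.** *Let $\rho<1$, and let the inputs have dimension at least $s$. There is a constant $L_0$ such that the following holds for $G_L$ with $L\ge L_0$.*

*(a) If the inputs have dimension $s$ and $f^*\in\mathcal H$, then for every $m$,*
$$\mathcal E_m\le C\sigma^2\Big(L\chi^L+\frac1m\Big)+C^L\,\|f^*\|_\Phi^2\,\frac{\log m}{m}.$$

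*(b) If, in addition, the noise variance is exactly $\sigma^2$, then*
$$\limsup_{M\to\infty}\Big|\frac1{\log M}\sum_{m=2}^M\frac{\mathcal E_m}{m}-\frac{2^{1-L}\sigma^2}{s}\Big|\le C\sigma^2L^2\,4^{-L}.$$

*(c) For every $f^*\in L^2$, we have $\mathcal E_m\to0$ along any sequence of depths with $C\log\log m\le L\le(\log m)/C$.*

*(d) For $m\ge C$ there is a depth $L=\Theta(\log m)$, independent of the distribution, such that for every $f^*\in\mathcal H$,*
$$\mathcal E_m\le\big(\sigma^2+\|f^*\|_\Phi^2\big)\frac{(\log m)^C}{\sqrt m}.$$

Removing the top-$k$ selection destroys these guarantees. The failure is the familiar instability of smooth interpolation, and we prove it to complete the comparison.

**Proposition 5 (Dense routing).** *Let $\rho=1$. Let $x=(\cos\phi,\sin\phi,1)/\sqrt2$ with $\phi$ uniform, so that the inputs have dimension $1$. Let $f^*$ be linear, and let the noise be independent Gaussian with variance $\sigma^2>0$.*

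*(a) For $G_L$, we have $\mathcal E_m=\infty$ for every $L\ge1$ and $m\ge2$.*

*(b) Suppose that $\kappa$ has radius of convergence greater than one, as it does for affine experts. For each fixed $L$, we have $\|\hat f-f^*\|^2\ge\sqrt m$ with probability tending to one.*

**Remark on Sparsity Awareness:** The leading term $2^{1-L}\sigma^2/s$ does not involve the experts, the router scale, the residual weight or the value of $\rho<1$. It counts the sparse layers. By (1), dense layers inserted anywhere after the first layer change neither $\beta$ nor the bound on $\alpha$. The fraction $\rho$ enters through $\chi$ and the constants. Part (b) describes $m\to\infty$ at fixed depth, while (a) and (d) hold at finite sample sizes. In (d), depth plays the role of a ridge parameter, although the training error is zero.

## 4 Conclusion

In a deep mixture that fits noisy data exactly, top-$k$ selection is itself a regularizer. Its effect compounds over layers, and it can turn a model with divergent risk into a consistent one. The analysis assumes random routers, frozen hidden layers, and many experts with a fixed active fraction. It does not cover a constant number of active experts or training of all layers. In particular, it makes no claim about fully trained language models, for which Jha et al. (2026) report that MoEs overfit repeated data more. Whether training preserves the small elasticity of sparse layers remains open.

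## References

- W. Akretche, F. LeBlanc, M. Marchand. Tighter risk bounds for mixtures of experts. arXiv:2410.10397, 2024.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- D. Barzilai, O. Shamir. Generalization in kernel regression under realistic assumptions. *ICML*, 2024.
- M. Belkin, A. Rakhlin, A. Tsybakov. Does data interpolation contradict statistical optimality? *AISTATS*, 2019.
- A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.
- S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.
- T. Chen, Z. Zhang, A. Jaiswal, S. Liu, Z. Wang. Sparse MoE as the new dropout: Scaling dense and self-slimmable transformers. *ICLR*, 2023.
- Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.
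- O. Dubrule. Cross validation of kriging in a unique neighborhood. *Mathematical Geology*, 1983.
- S. Ghosh, H. Nguyen, A. Rinaldo. Sparsity saves compute, not samples: Oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.
- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
- R. Jacobs, M. Jordan, S. Nowlan, G. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 1991.
- A. Jha, M. Li, J. Leskovec, P. Liang, L. Zettlemoyer. Data scarcity and model sparsity: Mixtures-of-experts overfit more to repeated data. arXiv:2609.11917, 2026.
- T. Jiang, B. Bordelon, C. Pehlevan, B. Hanin. Hyperparameter transfer with mixture-of-expert layers. arXiv:2601.20205, 2026.
- T. Liang, A. Rakhlin. Just interpolate: Kernel "ridgeless" regression can generalize. *Annals of Statistics*, 2020.
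- N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran. Benign, tempered, or catastrophic: Toward a refined taxonomy of overfitting. *NeurIPS*, 2022.
- H. Nguyen, D. Le, A. Rinaldo, N. Ho. When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602, 2026.
- A. Radhakrishnan, M. Belkin, C. Uhler. Wide and deep neural networks achieve consistency for classification. *PNAS*, 2023.
- A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
- N. Shazeer, A. Mirhoseini, K. Maziarz, A. Davis, Q. Le, G. Hinton, J. Dean. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. *ICLR*, 2017.
- J. Zhao, P. Wang, Z. Wang. Generalization error analysis for sparse mixture-of-experts: A preliminary study. arXiv:2403.17404, 2024.

## A Appendix

### A.1 Proof of Theorem 1

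The proof uses Lemmas 6 and 7, which follow it, and Lemma 3, which is proved independently in A.3.

Choose $\alpha_0\le\min(1/4,s/32)$ so small that $5\alpha\log(1/\alpha)\le1$ for all $\alpha\le\alpha_0$. Write $\Delta=\Delta_\Psi$ and $\theta=\theta_\Psi$. For $u>1$ set $\Delta(u)=\Delta(1)$ and $\theta(u)=0$. Integrating the elasticity gives
$$\Delta(u)\le\Delta(u')\le(u'/u)^\alpha\Delta(u)\qquad(0<u\le u').\tag{2}$$

**Leave-one-out form.** Draw $N=m+1$ independent inputs, which are almost surely distinct. Put $r_{ij}=\|x_i-x_j\|$ and $u_{ij}=1-\Phi(\langle x_i,x_j\rangle)$. The Gram matrix $\mathbf G$ has entries $1-\Delta(u_{ij})$, where $\Delta(0)=0$. By Lemma 3,
$$c\,r_{ij}\le u_{ij}\le C\,r_{ij}.$$
Let $r_j$ and $r_j'$ be the distances from $x_j$ to its nearest and second nearest neighbors.

Lemma 6 gives numbers $u_j\in(0,1)$, defined symmetrically in the points, such that
$$\mathbf G\succeq\Lambda=\operatorname{diag}(\Lambda_j),\qquad \Lambda_j=(1-2\theta(u_j))\Delta(u_j)\ge\tfrac12\Delta(u_j),\tag{3}$$
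$$\frac{c\,r_j}{\log em}\le u_j\le r_j,\qquad \mathbb P(u_j<r\mid x_j)\le Cmr^s.\tag{4}$$
In particular $u_{ij}\ge c\,u_i$ for $i\ne j$. Integrating the tail bound gives
$$\mathbb E[u_j^{-q}\mid x_j]\le Cm^{q/s}\qquad(0\le q\le s/2).\tag{5}$$

Let $Q=\mathbf G^{-1}$ and
$$v_j=1/Q_{jj}=\min\{\nu^\top\mathbf G\nu:\ \nu_j=1\}.$$
The minimum is attained at $\nu_i=v_jQ_{ij}$. If a label vector $y$ is interpolated at all points except $x_j$, the residual at $x_j$ is $v_j(Qy)_j$ (Dubrule, 1983). Treating each point in turn as the test point, and identifying functions with their vectors of values, we obtain
$$\mathcal B_m=\mathbb E\,\frac1N\sum_jv_j^2(Qf^*)_j^2,\qquad \mathcal V_m=\mathbb E\,\frac1N\sum_j\sum_{i\ne j}v_j^2Q_{ij}^2.\tag{6}$$

Let $v_j^{(i)}$ be the same minimum after deleting $x_i$, and let $v_j^+=\max_{i\ne j}v_j^{(i)}$. Then $\Lambda_j\le v_j\le v_j^+$. Taking $\nu=-1$ at a single neighbor gives
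$$v_j\le2\Delta(Cr_j),\qquad v_j^+\le2\Delta(Cr_j').\tag{7}$$

**Proof of (i).** By (3), $Q\Lambda Q\preceq Q\preceq\Lambda^{-1}$. By (2), (3), (4) and (7), $v_j/\Lambda_j\le C(\log em)^\alpha$ and $v_j\le2\Delta(1)$. Therefore
$$\sum_jv_j^2(Qf^*)_j^2\le\max_j\frac{v_j^2}{\Lambda_j}\cdot f^{*\top}Qf^*\le C(\log em)^\alpha\,\Delta(1)\,f^{*\top}Qf^* .$$
For any $f$ we have $f^\top Qf\le\|f\|_G^2$, and so
$$\Delta(1)\,f^{*\top}Qf^*\le2\|f\|_G^2+4\sum_ju_j^{-\alpha}\,(f-f^*)(x_j)^2 .$$
Divide by $N$, take expectations and apply (5).

**Reduction of the remaining parts.** Fix a deterministic reference scale $\bar u\in(0,1]$ and put
$$Y_j=\max\Big\{\log\frac{v_j^+}{\Delta(\bar u)},\ \log\frac{\Delta(\bar u)}{\Lambda_j}\Big\}\ge0 .$$
Thus $\Lambda_j$, $v_j$ and $v_j^+$ are all within a factor $e^{Y_j}$ of $\Delta(\bar u)$. Let $\ell_m=\mathbb E\log v_j$. Lemma 7 states that
$$\mathcal V_m\le4\,\mathbb E[Y_je^{4Y_j}],\qquad \big|\mathcal V_m-m(\ell_{m-1}-\ell_m)\big|\le16\,\mathbb E[Y_j^2e^{6Y_j}].\tag{8}$$

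We bound $Y_j$ by local averaging. Let $I=[u_-,u_+]$ be an interval that contains $\bar u$ and on which $\theta\le\bar\theta$. Call $j$ *good for $(I,n)$* if $u_j\in I$ and there are $n+1$ other points such that every pair of distinct points among them and $x_j$ has $u_{il}\in I$. We claim that then
$$Y_j\le4\delta,\qquad \delta=\bar\theta\Big(1+\log\frac{u_+}{u_-}\Big)+\frac1n.\tag{9}$$
Indeed, $\Delta$ varies by a factor at most $e^\delta$ on $I$. After any deletion, $n$ of the other points remain. Taking $\nu=-1/n$ on them gives
$$v_j^+\le2\Delta(u_+)-\Big(1-\frac1n\Big)\Delta(u_-)\le(2e^\delta-1+2\delta)\Delta(\bar u)\le e^{4\delta}\Delta(\bar u).$$
Since $-\log(1-2\theta)\le4\theta$ for $\theta\le1/4$, we also have $\log(\Delta(\bar u)/\Lambda_j)\le4\bar\theta+\bar\theta\log(u_+/u_-)\le4\delta$. This proves (9).

**Proof of (ii).** Take $\bar u=1$. By (2), (3) and (7), $e^{Y_j}\le2u_j^{-\alpha}$, so (5) gives $\mathbb Ee^{16Y_j}\le C\sqrt m$.

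By (4) and a union bound, all $u_i$ are at least $m^{-6/s}$ except with probability $Cm^{-4}$. On that event $j$ is good for $I=[c\,m^{-6/s},1]$ and $n=m-1$. Then (9) gives $Y_j\le C(\bar\alpha\log m+1/m)\le C$. By Cauchy–Schwarz, the exceptional event contributes at most $Cm^{1/4}m^{-2}$ to $\mathbb E[Y_je^{4Y_j}]$. Now apply (8).

**Proof of (iii) and (iv).** Take $\bar u=m^{-1/s}$. In a partition into $J$ cells, at most $2J$ sample points share their cell with fewer than two others. Exchangeability and Definition 2 therefore give $\mathbb P(r_j'>r)\le2A(\bar u/r)^s$. By (2), (3) and (7),
$$e^{Y_j}\le2\max\{1,\ Cr_j'/\bar u,\ \bar u/u_j\}^\alpha .$$
The maximum exceeds $t$ with probability at most $Ct^{-s}$, and $16\alpha\le s/2$. Hence
$$\mathbb Ee^{16Y_j}\le C.\tag{10}$$

Let $0<\epsilon\le\alpha_0$, $m\ge\epsilon^{-5}$ and $n=\lceil1/\epsilon\rceil$. Call $x_i$ *crowded* if $u_i<\bar u\epsilon^{4/s}$. By (4), this has probability at most $C\epsilon^4$.

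Partition $\mathcal X$ into at most $Am\epsilon^5$ cells of diameter at most $\bar u\epsilon^{-5/s}$. At most $(n+1)Am\epsilon^5$ uncrowded points share their cell with fewer than $n+1$ other uncrowded points. By exchangeability, except with probability $C\epsilon^4$, the point $x_j$ is uncrowded and its cell contains $n+1$ other uncrowded points. In that case $j$ is good for $(I,n)$ with
$$I=[c\,\bar u\epsilon^{4/s},\ C\bar u\epsilon^{-5/s}].$$

Suppose that $\theta\le2\epsilon$ on $I$. On the good event, (9) gives $Y_j\le C\epsilon\log(1/\epsilon)$. By (10) and Cauchy–Schwarz, its complement contributes at most $C\epsilon^2$ to each expectation in (8). We conclude that
$$\mathcal V_m\le C\epsilon\log(1/\epsilon),\qquad \big|\mathcal V_m-m(\ell_{m-1}-\ell_m)\big|\le C\epsilon^2\log^2(1/\epsilon).\tag{11}$$

For (iii), take $\epsilon=\alpha$ when $m\ge\alpha^{-5}$. For smaller $m$, use (ii) and $\alpha\log m\le5\alpha\log(1/\alpha)\le1$.

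For (iv), take $\epsilon=\beta$. The interval $I$ shrinks to zero as $m$ grows, so (11) holds for all large $m$. Divide its second inequality by $m$ and sum up to $M$. The terms $\ell_{m-1}-\ell_m$ telescope to $-\ell_M+O(1)$. By (10) and integration of the elasticity,
$$\ell_M=\log\Delta(M^{-1/s})+O(1)=-\Big(\frac\beta s+o(1)\Big)\log M .$$
The finitely many initial terms are finite by (iii), and (iv) follows. ∎

The first lemma extracts a diagonal part from the Gram matrix. It does so from tuples of experts that are simultaneously active on exactly one sample point, and these exist only under sparse routing.

**Lemma 6 (Private directions).** *There are numbers $u_j$, defined symmetrically in the points, that satisfy (3) and (4).*

*Proof.* Write $t_{ij}=\langle x_i,x_j\rangle$ and $\omega(t)=\mathbb E[\psi(Z)^2\mathbf 1\{Z'\le\zeta\}]$. By (13) in A.3, there is $c_0\in(0,1/2]$ with $\gamma\,\omega(t_{ij})\ge c_0r_{ij}$.

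For independent standard Gaussian vectors $w_1,\dots,w_l$, let $\Pi_j=\prod_{b=1}^l\psi(\langle w_b,x_j\rangle)$. Then the matrix $[F(t_{ij})^l]$ equals $\mathbb E\,\Pi\Pi^\top$. Discard all outcomes except those in which exactly one coordinate of $\Pi$ is nonzero. This gives $[F(t_{ij})^l]\succeq\operatorname{diag}(p_j(l))$, where $p_j(l)\ge0$ and
$$p_j(l)\ge\mathbb E\,\Pi_j^2-\sum_{i\ne j}\mathbb E\big[\Pi_j^2\mathbf 1\{\Pi_i\ne0\}\big]=1-\sum_{i\ne j}(1-\omega(t_{ij}))^l .$$

Next, $\Phi(t)^n=\mathbb E_l[F(t)^l\kappa(t)^lt^{n-l}]$ with $l\sim\mathrm{Binomial}(n,\gamma)$. By the Schur product theorem, entrywise multiplication by a positive semidefinite matrix with unit diagonal preserves a diagonal lower bound. Since $\mathbb E_l(1-\omega)^l=(1-\gamma\omega)^n$, we get
$$[\Phi(t_{ij})^n]\succeq\operatorname{diag}\Big(\Big(1-\sum_{i\ne j}e^{-c_0nr_{ij}}\Big)_+\Big).\tag{12}$$

Define $\eta_j>0$ by $\sum_{i\ne j}e^{-c_0r_{ij}/\eta_j}=1/e$, and put $u_j=1-e^{-\eta_j}$. Comparing the sum with its largest term gives $c_0r_j/\log(em)\le\eta_j\le c_0r_j\le1$. Hence $\eta_j/2\le u_j\le\eta_j$, which proves the first part of (4). By Markov's inequality and Definition 2,
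$$\mathbb P(u_j<r\mid x_j)\le e\,m\,\mathbb E\big[e^{-c_0r_{ij}/(2r)}\mid x_j\big]\le e\,mA\,\Gamma(s+1)(2r/c_0)^s .$$
This proves the second part.

If $n\eta_j\ge1$, then
$$\sum_{i\ne j}e^{-c_0nr_{ij}}\le\Big(\sum_{i\ne j}e^{-c_0r_{ij}/\eta_j}\Big)^{n\eta_j}=e^{-n\eta_j}.$$
Also $1-e^{-x}-2xe^{-x}\le0$ on $[0,1]$. So for every $n\ge0$, the $j$th diagonal entry on the right of (12) is at least $1-e^{-n\eta_j}-2n\eta_je^{-n\eta_j}$. Summing against the coefficients of $\Psi$ shows that $\mathbf G$ dominates the diagonal matrix with entries
$$\Delta(u_j)-2\eta_je^{-\eta_j}\Delta'(u_j)\ge\Delta(u_j)-2u_j\Delta'(u_j)=\Lambda_j .$$
This is (3). ∎

The second lemma identifies the cost of overfitting with the rate at which $\log v_j$ falls as points are added.

**Lemma 7.** *If $\mathbb Ee^{16Y_j}<\infty$, both inequalities in (8) hold.*

*Proof.* For $i\ne j$ let $\pi_{ij}=Q_{ij}^2\Lambda_i\Lambda_j$, which is symmetric. Applying (3) to the minimizer that defines $v_j$ gives
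$$\Lambda_j+v_j^2\sum_{i\ne j}Q_{ij}^2\Lambda_i\le v_j .$$
Hence $\sum_{i\ne j}\pi_{ij}\le1-\Lambda_j/v_j\le2Y_j$. Put $Y_{ij}=\max(Y_i,Y_j)$. For any function $H\ge0$ we have $H(Y_{ij})\le H(Y_i)+H(Y_j)$, so by symmetry
$$\sum_j\sum_{i\ne j}\pi_{ij}H(Y_{ij})\le4\sum_jY_jH(Y_j).$$
Since $v_j^2Q_{ij}^2\le\pi_{ij}e^{4Y_{ij}}$, the first inequality follows from (6).

For the second, let $p_{ij}=Q_{ij}^2v_iv_j$, so that $p_{ij}\le\pi_{ij}e^{4Y_{ij}}$. Block inversion gives $1/v_j^{(i)}=Q_{jj}-Q_{ij}^2/Q_{ii}$, that is, $v_j/v_j^{(i)}=1-p_{ij}$. From $0\le-\log(1-p)-p\le-p\log(1-p)$ we obtain
$$\Big|\log\frac{v_j^{(i)}}{v_j}-p_{ij}\Big|\le2p_{ij}Y_{ij}.$$
Moreover $|v_j^2Q_{ij}^2-p_{ij}|=p_{ij}|v_j/v_i-1|\le2p_{ij}Y_{ij}e^{2Y_{ij}}$. Together these give
$$\Big|v_j^2Q_{ij}^2-\log\frac{v_j^{(i)}}{v_j}\Big|\le4\pi_{ij}Y_{ij}e^{6Y_{ij}} .$$
Sum over the $Nm$ ordered pairs, divide by $N$, and use $\mathbb E\log v_j^{(i)}=\ell_{m-1}$. ∎

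### A.2 Proof of Lemma 2

Let $n=\min(T,W)$.

**The router.** Fix a unit vector $z$. Put $Z_j=\langle w_j,z\rangle$ and $\xi_j=e^{\tau Z_j}\mathbf 1\{j\in\mathcal J(z)\}$. Then $Ta(z)_j=\xi_j/\bar\xi$, where a bar denotes the average over $j$.

The sets $\mathcal J(z)$ and $\{j:Z_j>\zeta\}$ are nested, and their sizes differ by $O(\sqrt T)$ in expectation. By symmetry, a given $j$ lies in their difference with probability $O(T^{-1/2})$. So $\xi_j$ is within $C_qT^{-1/(4q)}$ of $e^{\tau Z_j}\mathbf 1\{Z_j>\zeta\}$ in $L^q$, and $\bar\xi$ is equally close to the mean of that variable. Also $\bar\xi\ge\rho\,e^{\tau\bar Z}$, so $1/\bar\xi$ has bounded moments. By Hölder's inequality, $Ta(z)_j$ is within $C_qT^{-c_q}$ of $\psi(Z_j)/\mathbb E\psi$ in every $L^q$.

Define
$$K_T(z,z')=(\mathbb E\psi)^2\,T\sum_ja(z)_ja(z')_j\langle\varphi_j(z),\varphi_j(z')\rangle .$$
Replacing the routing weights by their approximations leaves an average of i.i.d. terms with mean $K(\langle z,z'\rangle)$. Hence $K_T$ has bounded moments and is within $CT^{-c}$ of $K(\langle z,z'\rangle)$ in $L^2$, uniformly in $z,z'$.

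**One hidden layer.** Condition on the router and the features. The unnormalized mixture outputs at $z$ and $z'$ then consist of $W$ independent centered Gaussian pairs, with covariance proportional to $K_T$. After normalization, their inner product is within $Cn^{-c}$ of $K(\langle z,z'\rangle)$ in expectation. Their inner products with $z$ and $z'$ have expected size at most $Cn^{-c}$. So the layer maps an inner product $t$ to $\Phi(t)$ with expected error at most $Cn^{-c}$.

**All layers.** For a correlation map $\Psi$, $t\in[0,1)$ and $t'\in[-1,1]$, the inequality $|t'^l-t^l|\le|t'-t|(1+t+\dots+t^{l-1})$ gives
$$|\Psi(t')-\Psi(t)|\le\frac{1-\Psi(t)}{1-t}\,|t'-t| .$$
Fix $x\ne x'$. Let $t_0=\langle x,x'\rangle,\,t_1,\dots,t_L=G_L(t_0)$ be the exact iterates, and let $\epsilon_\ell$ be the expected error after layer $\ell$. Then
$$\frac{\epsilon_{\ell}}{1-t_{\ell}}\le\frac{\epsilon_{\ell-1}}{1-t_{\ell-1}}+\frac{Cn^{-c}}{1-t_{\ell}} .$$
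Thus the last layer's kernel converges to $G_L$ at each pair. For $x=x'$ this follows directly from normalization. The bounded moments upgrade the convergence to mean square, also after integrating over a test input.

Gradient descent from zero converges to the minimum-norm interpolant for this kernel whenever its Gram matrix is invertible. The limiting Gram matrix is invertible, because $G_L$ has infinitely many positive coefficients and $[\langle x_i,x_j\rangle^l]\to I$ as $l\to\infty$. The first claim follows.

If $\rho<1$, Lemma 3 gives $1-t_\ell\ge c_1\sqrt{1-t_{\ell-1}}$ with $c_1\le1$. Hence $1-t_\ell\ge c_1^2(1-t_0)$ for all $\ell$, and $\epsilon_L\le CLn^{-c}/\|x-x'\|^2$. Two independent inputs lie within distance $r$ with probability at most $Ar^s$. Splitting on this event and using the bounded moments, the mean squared error of each kernel entry is at most $CLn^{-c}$, for a smaller $c$.

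For $L\ge C$, (1) and Lemma 3 allow us to apply Lemma 6 to $G_L$, and $\Delta(u)\ge u\Delta(1)\ge c_1^2u$. By (3) and (4), the least eigenvalue of the limiting Gram matrix is at least $c(\epsilon/m^2)^{1/s}$ with probability $1-\epsilon/2$. Markov's inequality makes all kernel errors smaller than any prescribed power of $\epsilon/m$ with probability $1-\epsilon/2$, once $n\ge(Lm/\epsilon)^C$. The identity $P^{-1}-R^{-1}=P^{-1}(R-P)R^{-1}$ for the two Gram matrices then gives the second claim. ∎

### A.3 Proof of Lemma 3

Let $\omega(t)=\mathbb E[\psi(Z)^2\mathbf 1\{Z'\le\zeta\}]$. Splitting $1-F(t)=\frac12\mathbb E(\psi(Z)-\psi(Z'))^2$ according to which variables exceed $\zeta$ gives
$$1-F(t)=\omega(t)+O\big(\mathbb E(e^{\tau Z}-e^{\tau Z'})^2\big)=\omega(t)+O(1-t).$$
Put $\epsilon=\sqrt{1-t^2}$ and write $Z'=tZ+\epsilon U$, with $U$ an independent standard Gaussian. Let $p(z)$ be $\psi(z)^2$ times the Gaussian density. This function is bounded and has a positive right limit at $\zeta$. Substituting $Z=\zeta+\epsilon y$,
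$$\omega(t)=\epsilon\int_0^\infty p(\zeta+\epsilon y)\,\mathbb P\Big(U\le\frac{\zeta(1-t)}{\epsilon}-ty\Big)\,dy .$$
By dominated convergence, the integral has a positive finite limit as $t\to1$. Since $\omega$ is continuous and positive on $[0,1)$,
$$\omega(t)\ge c\sqrt{1-t}\qquad(0\le t\le1).\tag{13}$$

Because $1-\kappa(t)=O(1-t)$, the ratio $\Delta_\Psi(u)/\sqrt u$ has a positive finite limit at zero for $\Psi\in\{K,\Phi\}$. This gives the two bounds on $\Delta_\Psi$.

By concavity, $\Delta_\Psi'(u)$ lies between the slopes of the chords over $[u,(1+h)u]$ and $[(1-h)u,u]$. Letting $u\to0$ and then $h\to0$ shows that $\theta_\Psi(u)\to1/2$.

So $\theta_\Psi$ extends continuously to $[0,1]$. It is less than one because $\Delta_\Psi$ is strictly concave. It is positive because $\Psi'(0)>0$. Indeed, $F(0)=(\mathbb E\psi)^2>0$, and $F'(0)=(\mathbb E\,Z\psi(Z))^2>0$ since $\psi$ is nondecreasing and nonconstant. Hence $K'(0)=F(0)\kappa_1+F'(0)\kappa_0>0$. Compactness completes the proof. ∎

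### A.4 Proof of Corollary 4

Write $G_L=\Psi\circ\Phi$, where $\Psi$ consists of $L-2$ copies of $\Phi$ followed by $K$. By (1) and Lemma 3,
$$c^{L-1}\le\theta_\Psi\le\alpha:=\chi^{L-1},\qquad \lim_{u\to0}\theta_\Psi(u)=2^{1-L}.$$
Choose $L_0\ge2$ with $\chi^{L_0-1}\le\alpha_0$.

Each layer satisfies $\Delta(u)\ge c_1\sqrt u$ with $c_1\le1$, so the iterates starting from $u=1$ stay above $c_1^2$. Put $\alpha_L^*=\theta_\Psi(1)$. Then $\Psi'(0)=\alpha_L^*\Delta_\Psi(1)\ge c\,\alpha_L^*$. The kernel $G_L-\Psi'(0)\Phi$ is positive semidefinite, and therefore
$$\|f\|_{G_L}^2\le C\|f\|_\Phi^2/\alpha_L^*\le C^L\|f\|_\Phi^2.\tag{14}$$

**Parts (a) and (b).** Part (a) follows from (14) and Theorem 1(i) and (iii), with $f=f^*$. The same bound gives $\mathcal B_m\to0$ at fixed $L$. Part (b) then follows from Theorem 1(iv) with $\beta=2^{1-L}$.

**Part (c).** We first check that $\mathcal H$ is dense. The series $\Phi$ has infinitely many positive coefficients, so $\mathcal H$ contains all homogeneous polynomials of infinitely many degrees. On the sphere, it therefore contains all even polynomials or all odd polynomials. Since $\mathcal X$ and $-\mathcal X$ are disjoint compact sets, either family is dense in $C(\mathcal X)$ by the Stone–Weierstrass theorem, and hence in $L^2$.

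For a large enough $C$, the stated range of depths gives $\alpha\log m\to0$ and makes the last factor $C^L$ in (14) of order $o(m)$. Theorem 1(ii) gives $\mathcal V_m\to0$. Theorem 1(i) gives $\limsup\mathcal B_m\le C\|f-f^*\|^2$ for every $f\in\mathcal H$, and density finishes the proof.

**Part (d).** Let $q_\ell$ and $\bar q_\ell$ be the iterates of $\Delta_\Phi$ starting from $u$ and from $1$. Lemma 3 gives
$$0\le\log(\bar q_\ell/q_\ell)\le\chi^\ell\log(1/u),\qquad \bar q_\ell\ge c_1^2 .$$
The functions $\log\theta_\Phi$ and $\log\theta_K$ are bounded on $(0,1]$ and Lipschitz on $[c_1^2/e,1]$. By (1),
$$\log\frac{\theta_\Psi(u)}{\alpha_L^*}\le C\sum_{\ell\ge0}\min\{1,\chi^\ell\log(1/u)\}\le C\log\big(2+\log(1/u)\big).$$
So in Theorem 1(ii) we have $\bar\alpha\le\alpha_L^*(\log m)^C$ for $m\ge C$.

Let $L$ be the first depth with $\alpha_L^*\le m^{-1/2}$. By (1) and Lemma 3, $\alpha_L^*\ge c\,\alpha_{L-1}^*$. Hence $\alpha_L^*\ge c\,m^{-1/2}$ and $L=\Theta(\log m)$. For $m\ge C$ we have $L\ge L_0$ and $\alpha\log m\le1$. Theorem 1(ii) gives $\mathcal V_m\le(\log m)^C/\sqrt m$. Theorem 1(i) and (14) give $\mathcal B_m\le C\|f^*\|_\Phi^2/\sqrt m$. ∎

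### A.5 Proof of Proposition 5

In this proof constants may depend on $L$, $f^*$ and $\sigma$. For $\rho=1$ we have $F(t)=e^{\tau^2(t-1)}$, so $G_L'(1)<\infty$. Points of the circle whose angles differ by $\phi$ have inner product $\cos^2(\phi/2)$. Write
$$G_L(\cos^2(\phi/2))=\sum_{n\in\mathbb Z}\mu_ne^{in\phi},\qquad \|f\|_{G_L}^2=\sum_n|f_n|^2/\mu_n,$$
where $f_n$ are the Fourier coefficients of $f$.

Since $K'(0)>0$, the coefficients of $G_L$ are at least a constant times those of $K=F\kappa$. So the coefficient of $t^m$ is at least $e^{-Cm\log m}$. The Fourier coefficients of $\cos^{2m}(\phi/2)$ of order $|n|\le m$ are at least $4^{-m}$. Hence
$$\mu_n\ge e^{-Cm\log m}\qquad(|n|\le m).\tag{15}$$
In particular, the Hilbert space contains all trigonometric polynomials.

**Part (a).** Since $G_L'(1)<\infty$, we have $\sum_n n^2\mu_n<\infty$. The kernel section $k_\phi$ is therefore a continuously differentiable function of $\phi$ in the Hilbert space.

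Fix distinct $\phi_2,\dots,\phi_m$ and let $\phi_1=\phi_2+\delta$ with $\delta>0$. The function $\lambda_1$ equals one at $\phi_1$ and zero at $\phi_2$, so $\|\lambda_1\|_{G_L}\ge c/\delta$. It lies in the span of
$$(k_{\phi_1}-k_{\phi_2})/\delta,\quad k_{\phi_2},\ \dots,\ k_{\phi_m}.$$
As $\delta\to0$ these vectors converge in the Hilbert space. Their limits represent a derivative and $m-1$ point evaluations, so they are linearly independent, as testing on trigonometric polynomials shows. The Hilbert space embeds continuously and injectively in $L^2$. The two norms are thus uniformly equivalent on these spans for small $\delta$.

It follows that $\|\lambda_1\|^2\ge c'/\delta^2$ for small $\delta$, with $c'>0$ depending on the fixed points. Integrating over $\phi_1$ gives $\mathcal V_m=\infty$.

**Part (b).** Now $G_L$ has radius of convergence greater than one, so $\mu_n\le Ce^{-c|n|}$. With probability tending to one:

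- the smallest angular gap lies in $[m^{-3},m^{-1.9}]$;
- the labels at its two ends differ by at least $m^{-0.05}$;
- all labels satisfy $|y_i|\le m$.

On this event $\|\hat f'\|_\infty\ge m^{1.85}$.

The real part of the Lagrange polynomial in $e^{i\phi}$ interpolates the data, has degree less than $m$, and is bounded by $e^{Cm\log m}$. By (15) and the minimality of $\hat f$, we get $\|\hat f\|_{G_L}\le e^{Cm\log m}$.

Let $n_0=C'm\log m$ with $C'$ large. By Cauchy–Schwarz, frequencies above $n_0$ contribute at most
$$\|\hat f\|_{G_L}\Big(\sum_{|n|>n_0}n^2\mu_n\Big)^{1/2}\le1$$
to $\|\hat f'\|_\infty$. The remaining frequencies contribute at most $Cn_0^{3/2}\|\hat f\|$. Therefore $\|\hat f\|\ge c\,m^{0.35}(\log m)^{-3/2}$, and so $\|\hat f-f^*\|^2\ge\sqrt m$ for large $m$. ∎
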